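# Real-Time Dynamic Programming using a Bounded Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-based real-time dynamic programming (DP) learns to act optimally in undiscounted stochastic optimal path problems with positive costs, given a proper policy and non-overestimating initial costs. Its convergence theory assumes that a cost is kept for every state visited, which can mean all $n$ states. We show that under the same hypotheses a table of $O(b(r+H+D\log n))$ costs is enough. Here $b$ is the branching factor, $r$ is the number of states reachable under optimal control, $H$ is a lookahead depth that exposes nonoptimal actions at those states, and $D$ is the range of the state costs in units of the smallest immediate cost. The controller still backs up only its current state, acts greedily, and continues each trial to the goal. What changes is the rule deciding which backed-up costs are kept and which of them are consulted. If trials may be cut short, $(b+1)r+(b-1)H+1$ costs suffice, whatever the value of $n$. Among all storage rules for this controller, the second bound is optimal in the worst case to within $r+b$ entries, and on a family of problems the first is optimal to within a factor $O(\log(bD\log n))$.

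## 1 Introduction

Real-time DP is attractive for large problems because it concentrates on the states that matter for control. The Trial-Based Real-Time DP Theorem of Barto, Bradtke, and Singh [2] makes this precise in the limit: from a non-overestimating initial evaluation function, the controller comes to act optimally and stops visiting irrelevant states. Before that happens, however, it may have stored a cost for every state, even if only one state is relevant. Those authors suggest overwriting the costs of rarely visited states, but their theory requires that stored costs be preserved.

In this article we remove this requirement and determine, nearly exactly, how large a table is needed in the worst case. For a problem with $n$ states satisfying the hypotheses of [2], a table of $O(b(r+H+D\log n))$ entries allows convergence to optimal behavior with probability one. The parameters are defined in Section 3. For fixed $b$, $H$, $D$, and a fixed lower bound on the probability of each possible move, the expected total number of nonoptimal actions is polynomial in $n$. If trials may time out, both the table size and this expectation have bounds independent of $n$. The result then extends to countably infinite state sets, provided that $b$, $r$, and the optimal costs are finite and the initial costs are nonnegative.

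These results concern the basic form of real-time DP, with one backup per time step. They allow the table to hold some entries in reserve without consulting them, and all such entries count toward its size. The difficulty is that the controller cannot select the states it backs up. To back up a state again it must be brought there again by greedy actions, and on the way it may meet traps that take memory to escape.

Section 2 reviews earlier work, and Section 3 describes the class of problems. Section 4 defines storage rules and presents the convergence theorems. Section 5 presents lower bounds, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Background

Korf [15] proved that his LRTA\* algorithm converges over repeated trials in deterministic problems, and Barto, Bradtke, and Singh [2] extended this result to stochastic problems. Bertsekas and Tsitsiklis [5] gave a version phrased in terms of the states visited infinitely often. Later research has mainly concerned time. Bonet and Geffner [6] added a labeling procedure that detects approximate convergence. Strehl, Li, and Littman [19] bounded the number of poor decisions made by a modified algorithm in discounted problems. Efroni, Merlis, Ghavamzadeh, and Mannor [12] bounded the total regret in finite-horizon problems, and Leclère [16] obtained a bound for a discounted variant. Sturtevant and Bulitko [20] proved lower bounds on the travel of LRTA\*.

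The convergence results just cited assume that learned costs are not lost. Efroni, Ghavamzadeh, and Mannor [11] reduce the table by state abstraction, at the price of an error depending on the abstraction. Edelkamp, Jabbar, and Bonet [10] move the table of value iteration to external storage.

Small memory is better understood in off-line search. Iterative deepening [14] and Russell's SMA\* [18] solve deterministic problems in space governed by the solution depth. Sparse sampling [13] selects a near-optimal action with resources independent of the number of states. Bonet and Geffner [7] relate depth-first search to the learning done by real-time DP. All of these methods can return at will to a state generated earlier, which a controller cannot do. We know of no published theorem giving convergence to optimal behavior for greedy real-time DP with tables of the sizes considered here.

Our proofs borrow several ideas. Depth-first evaluation is standard, and the covering argument in our lower bounds is the pebbling argument of Paterson and Hewitt [17]. Disser, Hackfeld, and Klimm [9] explore undirected graphs with few pebbles by recursively enlarging the number of vertices that an agent is sure to visit. Our method of reaching the goal has a similar recursive form, although it cannot retrace moves. It selects states by pairwise independent isolation, as in Valiant and Vazirani [21]. We find a frequently recurring state by sampling a random position in a sequence, as in Alon, Matias, and Szegedy [1]. The use of a high-dimensional torus to defeat a small memory goes back to Cook and Rackoff [8].

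## 3 Stochastic Optimal Path Problems

Let $S$ be the state set, with $n=|S|$. Each state $i$ has a finite action set $U(i)$. Action $u$ incurs immediate cost $c_i(u)$ and leads to $j$ with probability $p_{ij}(u)$. If this probability is positive, $j$ is a *successor* of $i$ under $u$. We merge the absorbing, cost-free goal states into one state, *the goal*. For a function $f$ that is zero at the goal, let

$$Q^f(i,u)=c_i(u)+\sum_j p_{ij}(u)f(j),\qquad (Tf)(i)=\min_{u\in U(i)}Q^f(i,u).$$

Let $f^*$ be the optimal undiscounted evaluation function, let $Q^*=Q^{f^*}$, and let $f_0$ be the initial evaluation function. We assume the four conditions of [2]:

1. $f_0$ is zero at the goal,
2. some policy is proper, that is, reaches the goal from every state with probability one,
3. $c_i(u)>0$ for every non-goal state $i$ and every $u\in U(i)$, and
4. $f_0\le f^*$.

Unless otherwise noted, $S$ is finite. Then $f^*$ is finite, $f^*=Tf^*$, and $T^hf_0\to f^*$ as $h\to\infty$ (ref. [4], Proposition 3.3, p. 318). When we allow $S$ to be countably infinite, we replace condition 2 by finiteness of $f^*$, and we require $f_0\ge0$. The same facts then hold pointwise, because for nonnegative costs and finite action sets, $f^*=Tf^*$ and value iteration started from zero converges to $f^*$ [3].

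Trials begin in a set $S_0$ of non-goal start states. The sequence of start states is independent of what happens during the trials, and it contains each member of $S_0$ infinitely often. An action is *optimal* at $i$ if $Q^*(i,u)=f^*(i)$. A non-goal state is *relevant* if it can be reached from $S_0$ by optimal actions. Let $R$ be the set of relevant states and $R'$ the set of their non-goal successors under all actions.

Our bounds use the following quantities.

- $r=|R|$, and $b\ge1$ bounds the number of non-goal successors of any state, taken over all of its actions. For infinite $S$ we assume that both are finite.
- $\Delta$ is the least value of $Q^*(i,u)-f^*(i)$ over relevant $i$ and nonoptimal $u$, or infinity if there is no such pair. The controller has a tolerance $\eta$ with $0\le\eta<\Delta$, and we put $\delta=\Delta-\eta$. The choice $\eta=0$ gives exactly greedy control.
- $H$ is the least positive integer such that $f^*(j)-(T^Hf_0)(j)<\delta$ for all $j\in R'$.
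- For finite $S$, $D=\lfloor(\max f^*-\min f_0)/c\rfloor+1$, where $c$ is the least immediate cost at a non-goal state.
- $p>0$ is a lower bound on the nonzero values of $p_{ij}(u)/|U(i)|$. When trials may time out, this is required only for the finitely many states $i$ within $H$ moves of $R$.

The depths $H$ and $D$ can be bounded without reference to $n$. Suppose that $f_0\ge0$, and let $B=\max f^*$. For $0\le\lambda\le1$ we have $T(\lambda f^*)\ge(\lambda+(1-\lambda)c/B)f^*$, and hence $f^*-T^hf_0\le B(1-c/B)^h$. Thus $D\le 1+B/c$, and $H\le1+(B/c)\ln(B/\delta)$ when $\delta\le B$. A good heuristic can make $H$ much smaller.

## 4 Real-Time DP with a Bounded Table

### 4.1 Storage Rules

An *entry* is a pair $(i,v)$ consisting of a non-goal state and a backed-up cost. A table of *capacity* $M$ is a set of at most $M$ entries, initially empty. Time step $t$, taken at the non-goal state $s_t$, proceeds as follows:

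1. A *storage rule* designates some entries, at most one per state, as *active*. We put $f_t(i)=v$ if $(i,v)$ is active, and $f_t(i)=f_0(i)$ if $i$ has no active entry.
2. The controller computes $v_t=(Tf_t)(s_t)$. An action is *eligible* if $Q^{f_t}(s_t,u)\le v_t+\eta$. An eligible action is chosen uniformly at random and applied.
3. The storage rule retains at most $M$ entries from among the old entries and $(s_t,v_t)$.

A trial ends on reaching the goal. If *time-outs* are allowed, the rule may also end it after any step. The rule may be randomized and may depend on the past, but it cannot invent a cost or override the choice of action. As in LRTA\*, one minimization supplies both the backup and the action. This differs from the order used in [2] only when a state is its own successor.

Ordinary real-time DP forms each active set from the preceding one by inserting $(s_t,v_t)$ in place of any older entry for $s_t$. We say that a run *settles* if from some time on the active sets evolve in this way and no trial times out.

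Careless overwriting destroys convergence. Place $n-1$ states on a directed cycle. From each, the controller can advance at cost 1 or go to the goal at cost 3. Take one start state, $f_0=0$, and $\eta=0$. Then $b=r=1$, $H=3$, and $D=4$, yet ordinary real-time DP stores all $n-1$ costs. If $M\le n-3$ and the oldest entry is always the one overwritten, the next state never has an entry, and the first trial never ends.

### 4.2 Convergence

Let
$$M_0=(b+1)r+(b-1)H+1.$$
The following theorem is proved in Appendix B.

**Theorem (Bounded-Table Real-Time DP):** Assume conditions 1–4 and $0\le\eta<\Delta$. Suppose that either

(i) $S$ is finite, time-outs are not allowed, and $M\ge M_0+6bD\lceil\log_2n\rceil$, or

(ii) $S$ is finite, or countably infinite under the provisos of Section 3, time-outs are allowed, and $M\ge M_0$.

Then there is a storage rule of capacity $M$ under which, with probability one, the run settles and the following hold:

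(a) Every trial ends, all but finitely many end at the goal, and only finitely many nonoptimal actions are taken.

(b) The set $I$ of non-goal states visited infinitely often satisfies $S_0\subseteq I\subseteq R$. Together with the goal it is closed under an optimal policy, and $f_t(i)\to f^*(i)$ for every $i\in I$.

(c) If $\eta>0$, or if each relevant state has a unique optimal action, then $I=R$.

The expected total number of nonoptimal actions is at most
$$8br^2\,\lceil(3b/p)^H\rceil\,(H+1+2\tau),\tag{1}$$
where $\tau=n^{O(D\log(2b/p))}$ in case (i) and $\tau=1$ in case (ii).

The qualification in (c) is not caused by the bounded table. The theorem in [2] asserts convergence at every relevant state with $\eta=0$, but Appendix A shows that this can fail when optimal actions tie. Any tolerance in $(0,\Delta)$ restores that conclusion.

The rule keeps lasting entries only for relevant states and their successors, and only when these entries are accurate to within $\delta$. It obtains a missing entry by a depth-first computation spread over many trials. In case (i) it must also finish those trials. For this it uses a hierarchy of procedures, each of which spends at most $bD$ further entries to increase by one eighth the number of distinct states that the controller is likely to visit if it does not reach the goal. After $O(\log n)$ levels, that number exceeds the number of non-goal states.

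The rule is given the numbers $b,r,H,p$, and in case (i) also $D$ and $n$. It examines the model only at the current state. Apart from the table, it keeps the paths of its depth-first computations, a few counters, and a hash function and a few more counters for each level of the hierarchy.

One may also run ordinary real-time DP until the table first overflows, and only then erase the table and start the rule. Conclusions (a)–(c) remain true, and the algorithm is then unchanged whenever memory is ample.

### 4.3 Random Storage

No knowledge of the parameters is needed for convergence alone. The *random storage rule* performs ordinary real-time DP until the current state has no entry and the table is full. It then takes *random steps*. In a random step, the active set and the retained set are each drawn uniformly from the permitted sets, and, if time-outs are allowed, the trial is ended with probability $1/2$. After each random step, with probability $1/2$, the rule draws a random active set, erases the other entries, and resumes ordinary real-time DP until the next overflow.

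**Theorem (Random Storage):** Make the assumptions of Section 3, and let the start states be independent and identically distributed. Suppose that $S$ is finite or that time-outs are allowed. If from every non-goal state, starting with an empty table, some storage rule of capacity $M$ settles with positive probability, then the random storage rule of capacity $M$ settles and satisfies (a)–(c) with probability one. In particular, it does so in cases (i) and (ii) above.

The proof is in Appendix C. In the sense stated, one simple rule needs no more capacity than any other, problem by problem. We do not claim the bound (1) for it, and it may be extremely slow.

## 5 Limits on Table Size

The following bounds, proved in Appendix D, apply to all storage rules, including rules that know the entire problem and have unlimited memory outside the table.

**Theorem (Necessary Table Size):** Let $\eta=0$ and $b\ge2$.

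1. For all $r,H\ge1$ there is a finite problem satisfying conditions 1–4, with these values of $b,r,H$ and with $D\le3$, on which every storage rule of capacity less than $M_0-r-b$ takes infinitely many nonoptimal actions, even with time-outs.

2. For all integers $1\le d\le k<b^d$ there is a finite deterministic problem satisfying conditions 1–4, with branching factor $b$ and $r,H,D\le4d+4$, on which no storage rule without time-outs finishes the first trial unless its capacity is at least
$$k\big((b-1)d+1\big)\ \ge\ \frac{bD\log_2n}{64\log_2(bD\log_2n)}.$$

Thus the capacity in case (ii) is within $r+b$ entries of the worst-case optimum. The additional term in case (i) cannot in general be reduced by more than a factor $O(\log(bD\log n))$.

Time-outs, which are mentioned in [2] as a minor variation, can therefore change the memory requirement exponentially. With $k=b^d-1$, the problem in part 2 needs only $O(bd)$ entries if trials may time out, but at least on the order of $d\,b^{d+1}$ entries if they may not.

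## 6 Discussion

The convergence theorem for trial-based real-time DP shows that irrelevant states are eventually abandoned. We have shown that, with a suitable storage rule, few of them ever need to be represented at the same time. Beyond the relevant states and their successors, it is enough to have room for one depth-first computation if trials may time out, and for logarithmically many if they may not.

The saving is paid for by recomputation. Bound (1) is polynomial in $r$ but exponential in $H$, and in case (i) the degree of the polynomial in $n$ grows with $D$. We have not determined the best tradeoff between capacity and learning time.

Other questions remain. We do not know whether the same capacities suffice when every stored entry must be active, and there is a logarithmic gap between our bounds without time-outs. The lower bounds concern costs produced by backups of the current state, so they do not restrict algorithms that represent or compute evaluation functions in other ways. Finally, as in [2], we have assumed an accurate model and exact arithmetic.

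# Appendices

## A Relevant States that are Never Visited

The start state has two actions of cost 1, leading to $x$ and to $y$. The only action at $x$ costs 1 and leads to $x$ or to the goal with equal probability. The only action at $y$ costs 1 and leads to $z$, from which the goal is reached at cost 1. Then $f^*(x)=f^*(y)=2$, so both initial actions are optimal and $z$ is relevant.

Let $f_0(y)=2$, and let $f_0$ be zero elsewhere. Conditions 1–4 hold. Under ordinary real-time DP with $\eta=0$, the cost of $x$ after $m$ backups is $2-2^{1-m}<2$. The action leading to $y$ is therefore never greedy, and the cost of $z$ remains 0 although $f^*(z)=1$.

## B Proof of the Bounded-Table Real-Time DP Theorem

We first show that any run that settles has properties (a)–(c). We then describe how to compute an accurate entry and how to finish a trial, and we assemble these procedures into a rule that settles.

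Let $f_{\min}=\inf f_0$, which is finite and at most zero. By induction, using the monotonicity of $T$ and the positivity of the costs, every entry $(i,v)$ created under any storage rule satisfies
$$f_{\min}\le v\le f^*(i).\tag{2}$$

### B.1 Runs that Settle

This step adapts the classical argument [2, 5].

**Lemma 1:** Under any storage rule of finite capacity, (a)–(c) hold almost surely on the event that the run settles.

*Proof:* After settling, every state visited acquires an active entry and keeps one. Only finitely many states are visited, so $I$ is finite and nonempty. Call $u$ *persistent* at $i\in I$ if it is eligible at infinitely many visits to $i$. By the conditional Borel–Cantelli lemma, almost surely every possible transition under a persistent action occurs infinitely often. Its non-goal successors therefore lie in $I$.

Let $g(i)=\liminf_t f_t(i)$ on $I$, and let $g$ be zero at the goal. For $i\in I$, choose visits to $i$ along which $v_t\to g(i)$ and one fixed action $u_i$ attains the minimum. Then $u_i$ is persistent and $g(i)\ge Q^g(i,u_i)$. The function $e=f^*-g$ is nonnegative by (2), and
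$$e(i)\le Q^*(i,u_i)-Q^g(i,u_i)=\sum_jp_{ij}(u_i)e(j).$$

Suppose that the maximum of $e$ on $I$ is positive. Among the maximizers choose $i$ with least $g(i)$. All successors of $i$ under $u_i$ must also be maximizers. But $c_i(u_i)>0$ implies that one of them has a smaller value of $g$, a contradiction. Hence $g=f^*$ on $I$, and (2) gives $f_t\to f^*$ there.

Now take $i\in I$ with least $f^*(i)$. Some successor under $u_i$ has a smaller optimal cost and so must be the goal. Thus infinitely many trials are completed, and $S_0\subseteq I$.

Passing to the limit in the definition of eligibility shows that each persistent action satisfies $Q^*(i,u)\le f^*(i)+\eta$. At a relevant state such an action is optimal, because $\eta<\Delta$. Eventually only persistent actions are taken, so every sufficiently late trial stays in $R$ and uses only optimal actions. This proves (a) and (b), with the actions $u_i$ defining the optimal policy on $I$.

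If optimal actions are unique on $R$, (c) follows from (b). If $\eta>0$ and $u$ is optimal at $i\in I$, then at all late visits to $i$ we have $Q^{f_t}(i,u)\le f^*(i)<v_t+\eta$. Every optimal action is then persistent, so $I=R$. Q.E.D.

### B.2 Depth-First Evaluation by Greedy Moves

A *route* of length $l\ge0$ is a sequence $x_0,E_0,x_1,\ldots,E_{l-1},x_l$. Each $E_j$ is a set of stored entries such that, with exactly $E_j$ active, some eligible action at $x_j$ has successor $x_{j+1}$. To *follow* the route from $x_0$, the rule activates these sets in turn and discards the backed-up costs, stopping if the system strays from the route. The system arrives at $x_l$ with probability at least $p^l$.

The procedure Evaluate takes a route ending at $x$ and a depth $h\ge1$. It starts with $E=\emptyset$ and repeats the following:

1. Wait until the route has been followed successfully, and take one step at $x$ with exactly $E$ active. We call this an *inspection*. Let $v$ be the backed-up cost and $u$ an action attaining it.
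2. If $h=1$, or if every non-goal successor under $u$ has an entry in $E$, release $E$ and return $(x,v)$.
3. Otherwise choose a non-goal successor $y$ under $u$ that has no entry in $E$. Call Evaluate with depth $h-1$ on the route extended by $E,y$, and add the returned entry to $E$.

Other procedures may run while Evaluate waits. Its entries are inactive during that time. An entry is erased when no procedure is holding it.

Search is the variant in which the words "non-goal" are deleted from steps 2 and 3. It can therefore issue a call on a route ending at the goal. Following that route successfully counts as its final inspection.

**Lemma 2:** Evaluate with depth $h$ returns a cost $v\ge(T^hf_0)(x)$ after at most $(3b)^{h-1}$ inspections. It uses at most $(b-1)(h-1)+1$ entries besides those of the given route. For finite $S$, Search with depth $D$, started on a route of length zero, reaches the goal within $(3b)^D$ inspections. It uses at most $bD$ entries and routes of length less than $D$.

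*Proof:* For $h=1$, we have $v=(Tf_0)(x)$. For $h>1$, the stopping condition and induction give
$$v\ge Q^{T^{h-1}f_0}(x,u)\ge(T^hf_0)(x).$$

A call makes at most $b+1$ inspections of its own and at most $b$ subcalls on non-goal states. Hence the number $a_h$ of inspections of non-goal states satisfies $a_1=1$ and $a_h\le b+1+ba_{h-1}\le3ba_{h-1}$. During a subcall of Evaluate, $|E|\le b-1$, which gives its storage bound. For Search, each level holds at most $b$ entries.

If Search returns at depth $h>1$, all successors under $u$ have entries in $E$. By induction, any cost it returns at depth $h$ is therefore at least $hc+f_{\min}$. For $h=D$ this exceeds $\max f^*$, contrary to (2). So the outermost call cannot return, and after at most $a_D$ inspections a call on a route ending at the goal must be issued. Finally, $a_D+1\le(3b)^D$. Q.E.D.

### B.3 Finishing a Trial

Search makes progress only if the system keeps returning to the first state of its routes. The next proof shows that an attempt to return either succeeds with constant probability or discovers many new states.

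**Lemma 3:** Let $S$ be finite, $C=\lceil(3b/p)^D\rceil$, and
$$\tau=(2^{15}CD)^{6\lceil\log_2n\rceil}.$$
There is a procedure using at most $6bD\lceil\log_2n\rceil$ entries and no time-outs that, from any state, reaches the goal within $\tau$ steps with probability at least $9/10$.

*Proof:* Let $N_0=1$, $N_{k+1}=N_k+\lceil N_k/8\rceil$, and $\tau_k=(2^{15}CD)^k$. We construct procedures $P_k$ with the following property. A run of $P_k$ uses at most $kbD$ entries and $\tau_k$ steps, and from any state, with probability at least $9/10$, it reaches the goal or visits $N_k$ distinct non-goal states.

This will suffice. Since $(9/8)^6>2$, we have $N_k\ge n$ for some $k\le6\lceil\log_2n\rceil$, whereas there are only $n-1$ non-goal states.

Every run uses fresh randomness, activates only entries that it created, and releases them when it ends or is interrupted. All procedures stop on reaching the goal. The procedure $P_0$ takes one step with no active entries.

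Suppose that $P_k$ is given, and write $N=N_k$. Choose a power of two $\rho$ with $1/(4N)\le\rho\le1/(2N)$. To *draw flags* is to choose a hash function that flags each non-goal state with probability $\rho$, pairwise independently. In any fixed set of at most $N$ states,
$$\Pr(\text{none is flagged})\ge\tfrac12,\qquad \Pr(\text{a specified member is the only one flagged})\ge\tfrac\rho2.\tag{3}$$
Indeed, the union bound gives the lower bounds $1-N\rho$ and $\rho-N\rho^2$.

The procedure $P_{k+1}$ consists of 90 *rounds*. A round draws flags, runs $P_k$ to completion, and records the first flagged state $x$ that it visits. If there is none, the round ends. Otherwise it starts Search with depth $D$ on the route consisting of $x$ alone, makes $64C$ *tries*, and then abandons this Search. A try has three parts:

1. Draw new flags and run $P_k$, interrupting it as soon as the current state is flagged.
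2. Run $P_k$ again, interrupting it as soon as the current state is $x$.
3. If the system is at $x$, follow the route on which Search is waiting, and on arrival perform the inspection.

This uses at most $(k+1)bD$ entries, and the number of steps is at most
$$90\big(\tau_k+64C(2\tau_k+D)\big)\le\tau_{k+1}.$$

Say that a round *wins* if it reaches the goal or visits $N_{k+1}$ distinct non-goal states. We show that from any state it wins with probability at least $1/36$. The induction is then complete, because $(35/36)^{90}<1/10$.

The *initial part* of a run of $P_k$ extends until the run has seen $N$ distinct non-goal states, has reached the goal, or has ended. With probability at least $9/10$, the first run of the round reaches the goal or has an initial part containing a set $V$ of exactly $N$ non-goal states. Only the case in which it does not reach the goal needs attention. Condition on such a run.

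Call a later run *decisive* if its initial part reaches the goal or contains at least $N/8$ distinct non-goal states outside $V$. Carrying out the initial part of a decisive run wins the round. For a non-goal state $s$ and $y\in V$, let $q(s,y)$ be the probability that an uninterrupted run from $s$ is decisive or contains $y$ in its initial part. If a run is not decisive and its initial part has $N$ states, more than $7N/8$ of them are in $V$. Consequently, for every $s$,
$$\frac1N\sum_{y\in V}q(s,y)\ge\frac9{10}\cdot\frac78>\frac34.\tag{4}$$

Call $x\in V$ *good* if $N^{-1}\sum_{y\in V}q(y,x)\ge1/2$. Averaging (4) over $s\in V$ shows that at least half the members of $V$ are good. The first run is independent of the flags, so by (3) the recorded state is good with probability at least $(N/2)(\rho/2)\ge1/16$.

Suppose that $x$ is good, and consider a try beginning at an arbitrary non-goal state $s$. Regard its first part as the truncation of an uninterrupted run that is independent of the new flags. If that run is decisive, (3) shows that its initial part is completed with probability at least $1/2$. Otherwise, for each $y\in V$ in its initial part, it is interrupted at $y$ with probability at least $\rho/2$. From $y$, the second part reaches $x$ or wins the round with probability at least $q(y,x)$.

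Since $N\rho/2\le1/2$, the first two parts therefore reach $x$ or win with probability at least
$$\frac\rho2\sum_{y\in V}q(s,y)q(y,x)\ \ge\ \frac\rho2\sum_{y\in V}\big(q(s,y)+q(y,x)-1\big)\ \ge\ \frac{\rho N}8\ \ge\ \frac1{32}.$$

Thus, given the past, each try completes an inspection or wins with probability at least $p^D/32$. By Lemma 2, if tries were continued indefinitely, the expected number needed to win would be at most $32C$. By Markov's inequality, $64C$ tries suffice with probability at least $1/2$. The round wins with probability at least $\frac9{10}\cdot\frac1{16}\cdot\frac12>\frac1{36}$. Q.E.D.

To *finish a trial* in case (i), repeat the procedure of Lemma 3 until the goal is reached. In case (ii), take one step with no active entries and time out. In both cases the expected number of steps is at most $2\tau$, with $\tau=1$ in case (ii).

### B.4 The Storage Rule

Call an entry $(i,v)$ *accurate* if $f^*(i)-v<\delta$. The rule maintains a set $F$, initially empty, of accurate entries for distinct states in $R\cup R'$. If it is started in the middle of a trial, it first finishes that trial.

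Each trial begins in normal operation. At the current state $x$, the rule checks whether, with $F$ active, some eligible action has a non-goal successor $y$ without an entry in $F$. If so, there is an *alarm* at $x$, and normal operation ceases for the rest of the trial. If not, the rule takes a step with $F$ active and puts the new entry in $F$, replacing any older entry for $x$.

Suppose that $x$ is relevant and there is no alarm. Every eligible action then satisfies
$$Q^*(x,u)<Q^{f_t}(x,u)+\delta\le v_t+\eta+\delta\le f^*(x)+\Delta,$$
and so is optimal. Applying the first inequality to a minimizing action shows that the new entry is accurate. By induction, normal operation stays in $R$, takes only optimal actions, and preserves the stated properties of $F$. In particular, all alarms occur at relevant states.

Let $L=\lceil(3b/p)^H\rceil$. Group the alarms into consecutive *blocks* of $2rL$. For each block, draw an independent index $J$ uniformly from $\{1,\ldots,2rL\}$, and proceed as follows:

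1. At alarm $J$, record its state $x$, the missing successor $y$, and the set $E$ of entries of $F$ belonging to successors of $x$. Start Evaluate with depth $H$ on the route $x,E,y$. The entries in $E$ are retained even if they are later replaced in $F$.
2. At that alarm, and at every later alarm of the block occurring at $x$, make one attempt to follow the waiting route and perform an inspection, unless Evaluate has already returned.
3. After every alarm, and any such attempt, finish the trial if it has not ended.
4. At the end of the block, if Evaluate has returned and $y$ still has no entry in $F$, add the result to $F$. Release all other entries used for this computation.

By Lemma 2 and the definition of $H$, an entry added in this way is accurate. The set $F$ has at most $(b+1)r$ entries, $E$ has at most $b-1$, and Evaluate uses at most $(b-1)(H-1)+1$. These sum to $M_0$. Lemma 3 accounts for the additional capacity in case (i).

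It remains to count the alarms. Within a block, $F$ changes only through normal operation, and start states do not depend on how trials end. Given the past, the sequence of alarm states in the block is therefore independent of $J$ and of the randomness used after its alarms. Condition on this sequence, and suppose that it has its full length $2rL$.

At most $r(L-1)$ positions are among the last $L-1$ occurrences of their state. So with probability at least $1/2$, the choice of $J$ gives Evaluate at least $L$ opportunities. Its routes have length at most $H$, so each attempt succeeds with conditional probability at least $p^H$. By Lemma 2, the expected number of attempts it needs is at most $(3b)^{H-1}p^{-H}\le L/3$. Hence $L$ attempts suffice with probability at least $2/3$.

It follows that, given that a block is completed, Evaluate returns in it with probability at least $1/3$. Whenever this happens, a state of $R'$ that had no entry in $F$ at the beginning of the block has one at its end. This can occur at most $br$ times. The expected number of completed blocks is thus at most $3br$, and the expected number of alarms is at most
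$$2rL(3br+1)\le8br^2L.$$

Each alarm is followed by at most $H+1+2\tau$ steps outside normal operation, in conditional expectation. This proves (1). With probability one there is a last alarm, or none at all, so the run settles, and Lemma 1 gives (a)–(c). Q.E.D.

## C Proof of the Random Storage Theorem

Fix a non-goal state $s$ and a rule of capacity $M$ that settles with positive probability when started at $s$ with an empty table. For some $t\ge1$, it has positive probability of being settled from time $t$ on. There are only countably many histories of states, actions, tables, active sets, and time-outs up to the choice of the active set at time $t$. One such history therefore has positive probability and ends in a state and active set from which ordinary real-time DP has positive probability of never needing more than $M$ entries.

Suppose that the random rule is about to take a random step at $s$ with an empty table. With positive probability it reproduces this finite history and resumes ordinary operation with that active set. Hence it has a probability $\pi(s)>0$ of never overflowing again.

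At any overflow, the first random step empties the table and is followed by another random step with probability at least $2^{-M-2}$. If $S$ is finite, the overflow is therefore the last with conditional probability at least $2^{-M-2}\min_s\pi(s)$.

If time-outs are allowed, fix a start state $s$, drawn with probability $\alpha>0$. Requiring also that the trial end and the next begin at $s$ gives the lower bound $2^{-M-3}\alpha\pi(s)$.

In either case there are almost surely finitely many overflows. Each sequence of random steps is almost surely finite, so the run settles, and Lemma 1 applies. In cases (i) and (ii), the rule of Appendix B.4 supplies the hypothesis. Q.E.D.

## D Proof of the Necessary Table Size Theorem

Both constructions use complete $b$-ary trees in which certain entries are called *marked*. In both, a marked entry for an internal node can be created only when all its children have marked entries. A leaf is *covered* if the table contains a marked entry for it or for one of its ancestors. Thus an uncovered leaf can become covered only through a step taken at that leaf. We use the following form of the argument in [17].

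**Lemma 4:** Suppose that a step at an uncovered leaf $\lambda$ leaves all leaves of a subtree of height $d$ containing $\lambda$ covered. Then the table holds at least $(b-1)d+1$ entries for that subtree. This remains true as long as those leaves stay covered and no further step is taken in the tree.

*Proof:* Throughout this period no proper ancestor of $\lambda$ has a marked entry. So $\lambda$ has one, and so does some node in each of the $(b-1)d$ disjoint subtrees branching from the path between $\lambda$ and the root of the given subtree. Q.E.D.

### D.1 The Bound with Time-Outs

Take $br$ disjoint complete $b$-ary trees of height $H-1$. Each node has one action, of cost 1. A leaf leads to the goal. An internal node leads to the goal with probability $1/2$ and to each child with probability $1/(2b)$. The optimal cost of a root is $a=2-2^{1-H}$.

There are $r$ start states. Each has $b$ actions of cost 1 leading to $b$ roots of its own, and one action of cost $1+a-(2b)^{-H}$ leading to the goal. Put $f_0=0$.

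The last action is the only optimal action at a start state. Thus exactly $r$ states are relevant, $\Delta=(2b)^{-H}$, and $D\le3$. At a root, $T^hf_0$ is exact for $h=H$ and has error at least $2^{1-H}>\Delta$ for $h<H$. So $H$ has the value required.

Mark the entries for tree nodes that equal the optimal cost. By (2), such an entry can be created at an internal node only from marked entries for all its children. By induction, a node of height $j$ with no active marked entry is underestimated by at least $(2b)^{-j}$. The optimal action at a start state is consequently eligible only if all $b$ of its roots have marked entries.

The problem is acyclic, so there are infinitely many trials. Suppose that only finitely many nonoptimal actions are taken. After some time no tree is entered, and no new entries for roots are created. Every start state is visited after that time, so all $br$ roots must have marked entries simultaneously.

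Consider the first moment at which every leaf of every tree is covered. By Lemma 4, one tree has at least $(b-1)(H-1)+1$ entries, and each other tree has at least one. Therefore
$$M\ge br+(b-1)(H-1)=M_0-r-b.$$

### D.2 The Bound without Time-Outs

Put $w=(b-1)d+1$, $\ell=kw$, and $\epsilon=b^{-2d}$. At every *location* $z\in(\mathbb Z/\ell\mathbb Z)^k$ place a complete $b$-ary tree of height $2d$. A node of height $j\ge1$ has an action leading to each child $a=0,\ldots,b-1$, at cost $1+ab^{j-1}\epsilon$.

Call the subtrees of height $d$ *sectors*, and number them $1,\ldots,b^d$ from left to right. Each leaf has one action, of cost 1. In sector $m\le k$ it leads to the root at the location obtained by adding 1 to coordinate $m$ of $z$. In the other sectors it leads to the goal. The start state is the root at location 0. Let $f_0$ of each node be its height. Conditions 1–4 hold.

Mark an entry at height $j$ if its cost is at least $j+1$. We claim that every unmarked entry at height $j$ has cost in $[\,j,\ j+(b^j-1)\epsilon\,]$, an interval that also contains the initial cost. All entries at leaves are marked. At height $j\ge1$, assume the claim for the children. A child with an active marked entry gives a Q-value of at least $j+1$. Any other child $a$ gives a Q-value in
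$$\big[\,j+ab^{j-1}\epsilon,\ \ j+((a+1)b^{j-1}-1)\epsilon\,\big].$$
These intervals are disjoint, increase with $a$, and lie below $j+1$. The claim follows.

This calculation also shows that a marked entry at an internal node requires marked entries for all its children, and that the controller moves to a child only if all earlier children have marked entries. No leaf becomes covered during a descent through internal nodes. We conclude:

(∗) If a descent from a root enters a sector numbered higher than $m$, then all leaves of sector $m$ at that location were covered when the descent began.

An *$m$-slice* is a set of locations obtained by fixing coordinates $m+1,\ldots,k$. We prove the following by induction on $m=0,\ldots,k$.

*Claim:* Suppose that at time $t$ the system is at a root in an $m$-slice $Z$, the table has no entries for $Z$, and the system later enters a sector numbered higher than $m$. Then at some time from $t$ until it first does so, the table holds at least $mw$ entries for $Z$.

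The case $m=0$ is trivial. Let $m\ge1$, and let $t_1$ be the beginning of the first descent that enters such a sector. Until then the system stays in $Z$. Let $z$ be the location of this descent. By (∗), all leaves of sector $m$ at $z$ are covered at time $t_1$. None is covered at time $t$.

Let $t_0<t_1$ be the last time at which one of these leaves is uncovered. Step $t_0$ is taken at that leaf and increases coordinate $m$. Let $t_2\le t_1$ be the time of the next return to $z$. By Lemma 4, the table holds at least $w$ entries for $z$ at all times from $t_0+1$ through $t_2$.

Coordinate $m$ changes only by increments of one. Before returning, the system must therefore enter and leave each of the $\ell-1$ other $(m-1)$-slices of $Z$. If all of them have entries at time $t_0+1$, the table then holds at least $w+\ell-1\ge mw$ entries for $Z$.

Otherwise one of them has no entry at that time. It still has none when the system next enters it, because only the current state is backed up. The system enters it at a root and leaves it through a sector numbered $m$. By induction, at some time during this passage the table holds $(m-1)w$ entries for that slice, in addition to the $w$ entries for $z$. This proves the claim.

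The goal can be reached only through a sector numbered higher than $k$. Taking $m=k$ and $t=0$ shows that finishing the first trial requires $M\ge kw$.

It remains to check the parameters. The unique optimal path from the start descends to the first leaf of sector $k+1$ and then goes to the goal. It costs at least $2d+1$ and less than $2d+2$. Hence $r=2d+1$. Every state can reach a root or the goal at cost at most $2d+1$, so $d\le D\le4d+4$. Any path of $D$ non-goal steps costs more than $\max f^*$, so $T^Df_0=f^*$ and $H\le D$.

Finally, $\ell^k\le n\le\ell^kb^{2d+1}$. Since $d\le k$ and $2\le b\le\ell$, this gives
$$k\le\log_2n\le4k\log_2(kw).$$
Also $bD/16\le w\le bD$. Combining these inequalities,
$$kw\ge\frac{bD\log_2n}{64\log_2(bD\log_2n)}.$$
Q.E.D.
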